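# A lower bound for the bootstrap-tuned average of isotonic estimates in bioassay

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric adaptive method (NAM) of Bhattacharya and Lin averages isotonic MLEs over $r$ interleaved groups of dosages, and selects $r$ by minimizing a bootstrap estimate of the mean integrated squared error (MISE). Its rate $N^{-4/5}$ was derived for nonrandom $r$. We consider a smooth dose-response curve with positive slope and values in $(0,1)$, observed on $n$ subjects at each of $m\ge n^{1/4+\delta}$ equidistant dosages, with $N=mn$. For $m\le n^{3/2}$ we prove that a bootstrap centered at the isotonic MLE, resampling either the data or that MLE, selects a bounded $r$. The MISE then has the exact order $\min(n^{-1},N^{-2/3})$, as it does without averaging. Iterating the bootstrap $o(\log N)$ times does not restore the rate $N^{-4/5}$. For nonlinear curves and $m\le n^{1/2-\delta}$, the selected value is $2$ with probability tending to one. For nonlinear curves and $m\le n^{2/3-\delta}$, with $r$ confined to a known range, we find the sharp number of iterations needed when resampling from the current fit. We also give data-driven rules whose MISE is asymptotically within $0.35\%$ of the best in that range.

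**Keywords:** Monotone dose-response curve; isotonic regression; bootstrap; mean integrated squared error; lower bound

## 1. Introduction

An estimate of a dose-response curve is only as accurate as the rule that sets its smoothing parameter. Bhattacharya and Lin (2010) introduced an estimate which smooths by averaging isotonic fits, and proposed to choose the number of fits by the bootstrap. Their theorems treat that number as given. This article determines the accuracy of the estimate when the bootstrap makes the choice.

Let $F(x)$ be the probability of response at dosage $x$. Each of the dosages $x_i=(i-1)/(m-1)$, $1\le i\le m$, is given to $n$ independent subjects. Write $N=mn$ and $p_i=F(x_i)$, and let $\hat p_i$ be the proportion responding at $x_i$. The pool-adjacent-violators (PAV) algorithm of Ayer et al. (1955) replaces a sequence $(y_k)$ by

$$\max_{u\le k}\min_{v\ge k}\frac{y_u+\dots+y_v}{v-u+1}=\min_{v\ge k}\max_{u\le k}\frac{y_u+\dots+y_v}{v-u+1}.\tag{1.1}$$

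For $1\le j\le r$, let Group $j$ consist of the indices $i\equiv j\pmod r$, together with $1$ and $m$. Given $y\in\mathbb R^m$, apply PAV within each group, interpolate linearly, and average the $r$ curves. We write $A_ry$ both for this average and for its vector of values at the dosages. The estimate of $F$ is

$$\tilde F_r=A_r\hat p,$$

so that $\tilde F_1$ is the interpolated isotonic MLE. Averaging the inverses of the $r$ curves gives the estimate $\tilde\zeta_r(p)$ of the effective dosage $F^{-1}(p)$.

Bhattacharya and Lin (2010) obtain the rate $N^{-4/5}$ with $r\asymp(m^4/n)^{1/5}$. They define the NAM by minimizing a bootstrap MISE over $r$, without specifying there the resampling distribution or the centering. We therefore consider

$$M(r,g)=E^*\|A_rp^*-\tilde F_g\|^2,\tag{1.2}$$

where $\|\cdot\|$ is the norm of $L^2[0,1]$ and $\tilde F_g$ is called the *pilot*. Given the data, the $np_i^*$ are independent Binomial$(n,q_i)$, with

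$$\text{(E)}\quad q_i=\hat p_i\qquad\text{or}\qquad\text{(P)}\quad q_i=\tilde F_g(x_i).$$

Scheme (E) is Efron's resampling within dosages, and (P) resamples from the pilot. Let $\hat r(g)$ be any minimizer of $M(\cdot,g)$. The ordinary bootstrap, in which the MLE stands in for the unknown curve, is the case $g=1$. We also consider centering at $\tilde F_r$ itself.

Simulation studies of the NAM are given in Bhattacharya and Lin (2011, 2013). Banerjee et al. (2019) study averages of a nonrandom number of isotonic fits, and Dai et al. (2020) sharpen the bias bound on which such results rest. Kosorok (2008) and Sen et al. (2010) show that the ordinary bootstrap misses the pointwise limit law of a monotone estimate, but this does not locate the minimizer of (1.2). For kernel estimates, the failure of the ordinary bootstrap to capture bias is well known, and remedies were proposed by Taylor (1989), Hall (1990), and Faraway and Jhun (1990). Gasser et al. (1991) analyze an iterated bandwidth rule. We know of no corresponding theory for averages of isotonic fits, which are far from linear once $m$ exceeds $\sqrt n$.

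**Remark 1.1.** When $r$ is much larger than $g$ but bias is still small, $M(r,g)$ is close to the squared error of the pilot. The selection thus depends on whether this level is approached from above or from below. The Poincaré inequality gives a bound exactly on the borderline. We decide the sign by observing that, in a stationary model, the mean Jacobian of PAV is a mixture of triangular kernels, however much pooling occurs.

The results are proved in Section 2. Theorem 2.1, the main one, shows that the bootstrap can multiply the pilot's number of groups by at most a constant, as long as that number is below a small power of $N$. It covers $n^{1/4+\delta}\le m\le n^{3/2}$, which, apart from the factor $n^\delta$, includes all designs in Theorem 2.1(b) of Bhattacharya and Lin (2010). With $g=1$, the resulting MISE exceeds $N^{-4/5}$ by a factor of order $\min\{(m^4/n)^{1/5},N^{2/15}\}$. Theorem 2.2 gives exact results for both $F$ and $F^{-1}$ when $m\le n^{1/2-\delta}$. Theorem 2.3 shows, for $m\le n^{2/3-\delta}$, that the rate $N^{-4/5}$ is recovered under (P) if the pilot is allowed to move.

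## 2. Asymptotic Behavior of the Bootstrap Choice

Throughout, $F$ is twice continuously differentiable on $[0,1]$, $f=F'>0$, and $0<F(0)<F(1)<1$. We fix $\delta>0$ and let $N\to\infty$. Positive constants $c,C$ depend only on $F$ and $\delta$, and may change from line to line. A statement holds *with high probability* if it fails with probability $O(N^{-A})$ for every $A$. Put

$$L=\log N,\qquad \rho_r=\min\{(rn)^{-1},\ r^{-1/3}N^{-2/3}\}.$$

Note that $g/r\le\rho_r/\rho_g\le(g/r)^{1/3}$ for $r\ge g$.

**Theorem 2.1.** *Let $n^{1/4+\delta}\le m\le n^{3/2}$. Use either (E) or (P), and minimize over $1\le r\le m$. There exist $\gamma>0$ and $D>1$, depending only on $F$ and $\delta$, for which the following hold.*

*(a) With high probability, $\hat r(g)\le Dg$ for all $g\le N^\gamma$.*

*(b) $MISE(\tilde F_{\hat r(1)})\asymp\min\{n^{-1},N^{-2/3}\}\asymp MISE(\tilde F_1)$.*

*(c) Let $r_0=1$ and $r_{k+1}=\hat r(r_k)$. If $D^k\le N^\gamma$, then*

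$$MISE(\tilde F_{r_k})\ge cD^{-k}\min\{n^{-1},N^{-2/3}\}.$$

*In particular, the rate $N^{-4/5}$ requires $k\ge c\log N$.*

*Proof.* **Step 1: Reduction to Normal errors.** PAV is the Euclidean projection onto the nondecreasing sequences. Its *blocks* are the maximal runs of equal fitted values, and its Jacobian is almost everywhere the matrix which averages over blocks. The first input of a block is at least as large as the last. A block and its value are unchanged if PAV is run on any subinterval containing it.

By (1.1), $A_r$ does not increase distances in the supremum norm. With $|\cdot|$ the Euclidean norm, Jensen's inequality gives

$$(m-1)\|A_ry-A_ry'\|^2\le|A_ry-A_ry'|^2\le\sum_{1<i<m}(y_i-y_i')^2+r\sum_{i=1,m}(y_i-y_i')^2.\tag{2.1}$$

For Lipschitz functions $\phi,\phi_1$ of a standard Normal vector $Z$, we use Stein's identity $EZ_i\phi=E\partial_i\phi$ and the relations

$$\operatorname{Cov}(\phi,\phi_1)=\int_0^1E\,\nabla\phi(Z^\theta)\cdot\nabla\phi_1(Z)\,d\theta,\qquad \operatorname{Var}\phi\le\tfrac12E|\nabla\phi|^2+\tfrac12|E\nabla\phi|^2.\tag{2.2}$$

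Here $Z^\theta=\theta Z+\sqrt{1-\theta^2}Z''$, with $Z''$ an independent copy. Both relations follow from the Hermite expansion (see Houdré and Pérez-Abreu (1995)). Also, by Gaussian concentration, a nonnegative function with Lipschitz constant $\ell$ is within $2L\ell$ of its root mean square with high probability (Boucheron et al. (2013), Chapter 5).

The quantile coupling of a Binomial$(n,q)$ variable $X$ with a standard Normal $Z$ satisfies

$$|X-nq-\sqrt{nq(1-q)}\,Z|\le C(1+Z^2)\quad\text{for }|Z|\le c\sqrt n,$$

uniformly for $q$ in a compact subset of $(0,1)$ (Komlós et al. (1975); see Mason and Zhou (2012)). Apply it to the data and to the bootstrap sample, using independent standard Normal sequences $(Z_i)$ and $(Z_i')$, $i\in\mathbb Z$. With high probability,

$$|Z_i|,\ |Z_i'|\le\log(N+|i|)\quad\text{for all }i.\tag{2.3}$$

Put $\tau_i^2=p_i(1-p_i)/n$ and $y_i=p_i+\tau_iZ_i$. Now let $q$ stand for $y$ under (E), and for $A_gy$ under (P). On (2.3), for $g\le m/L^2$, we have in the supremum norm

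$$\begin{gathered}q-p=O\big(L/\sqrt n+(g/m)^2\big),\qquad \hat p-y=O(L^2/n),\\ p^*-(q+\tau Z')=O\big(L^2/n+L(g/m)^2/\sqrt n\big).\end{gathered}\tag{2.4}$$

Up to an error of the last order in $\sqrt{M(r,g)}$ and $\|\tilde F_r-F\|$, we may therefore take

$$\tilde F_r=A_ry,\qquad M(r,g)=E'\|A_r(q+\tau Z')-A_gy\|^2,$$

where $E'$ integrates over $Z'$.

**Step 2: A stationary model.** In this step and the next, the dosages are the integers, the groups are the residue classes, and $y_i=ai+Z_i$ with $a>0$. (A model of this kind also appears in Tang et al. (2012).) For $r\ge g$, set

$$U(t)=A_gy(t)-at,\qquad W(t)=A_r(q+Z')(t)-at,\qquad\nu_r=\min\{r^{-1},a^{2/3}r^{-1/3}\}.$$

Write $\langle U,W\rangle=E\int_0^1UW\,dt$. We shall prove, with constants independent of $a,g,r$, that

$$\langle U,U\rangle\asymp\nu_g,\qquad\langle W,W\rangle\le C\nu_r,\tag{2.5}$$

and that, for some integer $D_0$,

$$\langle W-U,W-U\rangle\le\langle U,U\rangle-c\nu_r\quad\text{whenever }r\ge D_0g.\tag{2.6}$$

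All blocks are finite. The fits and their gradients are thus limits of those computed on finite intervals, which are uniformly Lipschitz, and the Normal identities apply. The model is stationary under integer shifts. Reflecting and negating both noise sequences about a dosage changes the sign of its group's error there. Hence $EU=EW=0$.

Consider the group containing $0$, in either the pilot or the bootstrap sample, and number its members by $k\in\mathbb Z$. Its inputs are $bk+z_k+\epsilon_k$, where $b=ag$ or $ar$, and the $z_k$ are i.i.d. centered Normal with variance $1$ or $2$. For the bootstrap group under (P), $\epsilon_k=U(rk)$; otherwise $\epsilon_k=0$. Denote the fit by $H_k=bk+X_k$ and the block containing $0$ by $B$, and put $S=\min(1,b^{1/3})$. We claim that

$$EX_0^2\le CS^2,\qquad E|B|\le CS^{-2}.\tag{2.7}$$

Let $\beta=\lceil S^{-2}\rceil$ and $\xi=\sup_k(|\epsilon_k|-b|k|/2)$. Since $b(\beta-1)\le S$, taking $v=\beta-1$ in (1.1) gives

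$$X_0\le2S+\xi+\sup_{u\le0}\frac{z_u+\dots+z_{\beta-1}}{\beta-u},$$

and there is a symmetric lower bound. By the maximal inequality for reverse martingales, the supremum has $L^4$ norm at most $CS$. Thus $EX_0^4\le CS^4$ when $\epsilon=0$.

In the remaining case, the bound just proved for the pilot gives $E\epsilon_k^4\le CS^4$. Since $bk+\epsilon_k$ is nondecreasing,

$$\xi\le3S+\sup_l\big(|\epsilon_{l\beta}|-S|l|/2\big)_+.$$

Bounding the squared supremum by a sum yields $E\xi^2\le CS^2(1+\sum_{l\ge1}l^{-2})$. This proves the first part of (2.7). If $k\in B$, then $b|k|=|X_k-X_0|$. So $P(k\in B)\le\min\{1,CS^2/(bk)^2\}$, and summation proves the second part.

For a pilot group, Stein's identity gives $Ez_kX_0=E(1_{\{k\in B\}}/|B|)$. These numbers form a probability distribution on $\mathbb Z$ with first absolute moment at most $E|B|$. Their squares therefore sum to at least $cS^2$, and Bessel's inequality gives $EX_0^2\asymp S^2$. As the pilot groups are independent,

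$$\langle U,U\rangle=g^{-1}\int_0^1E\{(1-t)X_0+tX_1\}^2dt\asymp\nu_g.$$

From here on, $B$, $b$ and $S$ refer to the bootstrap group, so that $\nu_r=S^2/r$. Put $d=E|B|^{-1}$. By (2.7) and Jensen's inequality, $d\ge cS^2$. We next bound $d$ from above and show that short blocks contribute little to it.

For an integer $\beta\ge1$, let $\Gamma_i=\sum_{k=0}^{\beta-1}(1-k/\beta)Z'_{r(i+k)}$. Stein's identity and stationarity give

$$\Delta_\beta:=E\,\frac1{|B|}\Big(1-\frac{|B\cap[1,\beta]|}{\beta}\Big)=E(\Gamma_0-\Gamma_1)X_0=\frac1\beta\sum_{i=1}^\beta E\,\Gamma_i(H_i-H_{i-1}).$$

Suppose $b<1$ and $\beta\le2S^{-2}$. The variable $\max_{1\le i\le\beta}|\Gamma_i|$ has $L^6$ norm at most $C\sqrt\beta$. The nonnegative variable $H_\beta-H_0$ has mean $S^3\beta$ and $L^2$ norm at most $CS$. Since $H$ is nondecreasing, Hölder's inequality yields

$$\Delta_\beta\le C\beta^{-1/2}(S^3\beta)^{2/3}S^{1/3}=CS^2(\beta S^2)^{1/6}.$$

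Now $d\le\Delta_\beta+1/\beta$, so taking $\beta=\lceil S^{-2}\rceil$ proves

$$d\asymp S^2.\tag{2.8}$$

For $b\ge1$, the upper bound is simply $d\le1$.

For $0<\eta<1$, let $\beta=\lfloor\eta S^{-2}\rfloor$, and let $\mathcal G$ be the event that $B$ contains both $-\beta$ and $\beta$. If $\beta=0$, this event is certain. Otherwise, by symmetry, $E(|B|^{-1};\mathcal G^c)\le4\Delta_{2\beta}$. In both cases,

$$E(|B|^{-1};\mathcal G^c)\le CS^2\eta^{1/6}.\tag{2.9}$$

**Step 3: The sign of the second-order term.** The derivative of $W(t)$ with respect to $Z_i'$ is

$$J_r(t,i)=\frac{\psi_i(t)}{r|B_i|},$$

where $B_i$ is the block of $i$ in its own group, and $\psi_i$ interpolates the indicator of $B_i$ linearly along that group. It vanishes for $|t-i|\ge r|B_i|$, and

$$\sum_iJ_r(t,i)=\int J_r(t,i)\,dt=\sum_{l\in\mathbb Z}J_r(l,i)=1.$$

The Jacobian $J_g$ of the pilot has the same properties. Thus $Q=\partial q/\partial Z$ is doubly stochastic under either scheme, and $|\nabla_ZW(t)|\le|\nabla_{Z'}W(t)|$. By stationarity,

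$$E\int_0^1|\nabla_{Z'}W(t)|^2dt=E\int_{\mathbb R}J_r(t,0)^2dt\le\frac dr.$$

Stationarity also implies that, given $|B|$, the position of $0$ in $B$ is uniform. Hence

$$EJ_r(t,0)=EK_{r|B|}(t),\qquad K_w(t):=w^{-1}(1-|t|/w)_+.$$

Since $\int K_w^2=2/(3w)$, Jensen's inequality gives $\int_0^1|E\nabla_{Z'}W(t)|^2dt\le2d/(3r)$. The variance bound in (2.2) now yields

$$\langle W,W\rangle\le\frac12\Big(1+1+1+\frac23\Big)\frac dr=\frac{11}6\,\frac dr.\tag{2.10}$$

With (2.8), this completes (2.5).

By the covariance formula in (2.2) and stationarity,

$$\langle U,W\rangle=\frac1r\int_0^1E\Big[\frac1{|B|}\int_{\mathbb R}\psi_0(t)\pi_\theta(t)\,dt\Big]d\theta,\qquad\pi_\theta(t)=\sum_kQ(0,k)J_g^\theta(t,k),$$

where $J_g^\theta$ is evaluated at $Z^\theta$. The function $\pi_\theta$ is a probability density. Let $\ell_k$ and $\ell_k^\theta$ be $g$ times the size of the pilot block of $k$, at $Z$ and at $Z^\theta$. Using stationarity, the column sums of $Q$, and (2.7), we get

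$$E\int|t|\pi_\theta(t)\,dt\le E\sum_kQ(0,k)(\ell_k+\ell_k^\theta)=2E\ell_0\le C/\nu_g.$$

On $\mathcal G$ one has $|B|^{-1}\le S^2/\eta$ and

$$\psi_0(t)\ge1-\frac{|t|}{r(\beta+1)}\ge1-\frac{|t|\nu_r}{\eta}.$$

Together with (2.8) and (2.9), these bounds give

$$\langle U,W\rangle\ge\frac dr\big\{1-C\eta^{1/6}-C\eta^{-2}(g/r)^{1/3}\big\}.$$

Choose $\eta$ and then $D_0$ so that the expression in braces is at least $23/24$ for $r\ge D_0g$. By (2.10), $\langle W,W\rangle-2\langle U,W\rangle\le-d/(12r)$. This proves (2.6).

**Step 4: Transfer to the assay.** Return to the model of Step 1. Let $g\le r\le R:=N^{7\gamma}$, with $\gamma$ small enough that $(R/m)^2\le n^{-1/2}$.

On (2.3), all PAV inputs are within $CL/\sqrt n$ of $F$. Comparing the first and last inputs of a block shows that its dosages span at most $CL/\sqrt n$. Thus a fitted value at $x$ can be computed from the inputs within

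$$w=C(L/\sqrt n+R/m)$$

of $x$. On $[x_i,x_{i+1}]$, compare the assay with the stationary model which has the same noise, is centered at $i$, and has slope

$$a_i=\frac{f(x_i)}{(m-1)\tau_i}\asymp\frac{\sqrt n}m.$$

By (2.3), the same localization holds near $i$ in that model. After multiplication by $\tau_i$ and addition of $p_i$, its data differ from those of the assay by $O(w^2)$ within $3w$ of $x_i$. Contraction in the supremum norm, applied first to the pilot and then to the bootstrap fit, gives

$$A_gy-F=\tau_iU+O(w^2),\qquad A_r(q+\tau Z')-F=\tau_iW+O(w^2)\tag{2.11}$$

on every cell $[x_i,x_{i+1}]$ farther than $3w$ from the ends. Here $U$ and $W$ are evaluated at $t=(m-1)(x-x_i)$.

Consider next the end strips, of width $O(w)$. With high probability, every average of $l$ consecutive Normal errors in a group is $O(L/\sqrt{ln})$. At the $k$-th member from the nearer end, (1.1) then bounds the error of the fit to $y$ by

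$$C\{(l-1)R/m+L/\sqrt{ln}\}\quad\text{for any }l\le k.$$

Take $l=\min\{k,\lceil1/(n\rho_1)\rceil\}$. The integrated squared error on the strips is at most

$$C\{L^2R^2w\rho_1+L^3R/N+w(R/m)^4\},\tag{2.12}$$

and so is $m^{-1}$ times the sum of squared errors at the dosages there. This argument also covers the bootstrap fit under (E).

Under (P), localization lets us replace $q$ by $p$ outside slightly wider strips. Comparing with $A_r(p+\tau Z')$ by (2.1), we obtain (2.12) multiplied by $CR$.

By (2.1), both $\sqrt{M(r,g)}$ and $\|A_gy-F\|$ are $CR/\sqrt N$-Lipschitz in $Z$. With high probability they are therefore within $CLR/\sqrt N$ of their root mean squares, simultaneously in $r$ and $g$.

The assumptions on $m$ imply that $1/n$, $1/m^2$ and $N^{-1/2}$ are all $O(N^{-c}\sqrt{\rho_1})$, and that $w\le CLRN^{-1/5}$. Consequently every error above, including that in (2.4), is $O(R^2N^{-c}\sqrt{\rho_1})$ in norm. The exceptional events contribute negligibly, by the Normal tails. Fix $\gamma$ so small that this error is $o(\sqrt{\rho_1/R})$.

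Let $v(g)$ and $\mu(r,g)$ be the sums, over the interior cells, of

$$\frac{\tau_i^2}{m-1}\langle U,U\rangle\quad\text{and}\quad\frac{\tau_i^2}{m-1}\langle W-U,W-U\rangle,$$

evaluated at $a=a_i$. At these slopes $\tau_i^2\nu_r\asymp\rho_r$. We have shown that, with high probability and uniformly in $g\le r\le R$,

$$\|\tilde F_g-F\|^2\sim v(g)\asymp\rho_g,\qquad\sqrt{M(r,g)}=\sqrt{\mu(r,g)}+o(\sqrt{\rho_g}).\tag{2.13}$$

Since $EU=0$, (2.11) and (2.12) also give $\int\operatorname{Var}(A_gy)\sim v(g)$.

**Step 5: Large $r$.** Let $g\le N^\gamma$ and $r>R$. For $e$ in a grid of mesh $1/N$ in $[0,1]^2$, let $q^e$ be $q$ with its two end values replaced by $e$, and put

$$G_e=E'A_r(q^e+\tau Z').$$

By (2.1), $\|G_e-A_gy\|$ is $C\sqrt{g/N}$-Lipschitz in $Z$. Apply Jensen's inequality to $M(r,g)$, round $(q_1,q_m)$ to the grid, and use concentration simultaneously in $e,r,g$. With high probability,

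$$\sqrt{M(r,g)}\ge\Big(\int\operatorname{Var}(A_gy)\Big)^{1/2}-\max_e\Big(\int\operatorname{Var}G_e\Big)^{1/2}-o(\sqrt{\rho_g}).\tag{2.14}$$

Let $b_j$ be the number of blocks in Group $j$ for the input $q^e+\tau Z'$. Each block contributes at most $1/(r(m-1))$ to the integrated squared gradient of $A_r$ with respect to its interior inputs. The Jacobian of $A_g$ has norm at most $\sqrt g$. So (2.2) gives

$$\int\operatorname{Var}G_e\le\frac{Cg}N\max_jEb_j.$$

We count blocks by Stein's identity, as in Meyer and Woodroofe (2000). A group has $s\le4m/r$ members. If $\varepsilon$ is its bootstrap noise and $H$ its fit, then $E(\varepsilon\cdot H)\ge cEb_j/n$.

Let $\Pi$ average over consecutive bins of $\beta$ members. Its rank is $\lceil s/\beta\rceil$, so Stein's identity gives $E(\Pi\varepsilon\cdot H)\le\lceil s/\beta\rceil/n$. By summation by parts, $(\varepsilon-\Pi\varepsilon)\cdot H$ is at most the range of $H$ times the largest absolute partial sum of $\varepsilon-\Pi\varepsilon$. This product has mean at most $C\sqrt{\beta L/n}$. Hence

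$$Eb_j\le C\big(s/\beta+\sqrt{\beta Ln}\big).$$

Take $\beta=\lceil s^{2/3}(Ln)^{-1/3}\rceil$ if $s^2\ge Ln$, and recall that always $b_j\le s$. The result is

$$Eb_j\le C\min\{m/r,(NL/r)^{1/3}\}\le CN\rho_1(L/r)^{1/3}.$$

Therefore $\int\operatorname{Var}G_e\le Cg^2(L/R)^{1/3}\rho_g=o(\rho_g)$, and (2.14) becomes

$$M(r,g)\ge(1-o(1))\,v(g)\qquad(r>R).\tag{2.15}$$

**Step 6: Conclusion.** By (2.6) and (2.13), there is $c_0>0$ such that, with high probability,

$$M(D_0g,g)\le(1-c_0)v(g)\quad\text{for all }g\le N^\gamma.$$

By (2.5), (2.13) and the triangle inequality,

$$M(r,g)\ge(1-CD^{-1/6}-o(1))\,v(g)\quad\text{for }Dg\le r\le R.$$

For large $D$, these bounds and (2.15) prove (a). Parts (b) and (c) follow from (a), the first relation in (2.13), and $\rho_1/r\le\rho_r\le\rho_1$, since the integrated squared error never exceeds $1$. The last assertion holds because $\rho_1N^{4/5}$ grows at least as a power of $N$. □

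Exact constants can be found when pooling is confined to the ends. For the remaining results, assume that $F$ is not linear, and minimize over the known range

$$\mathcal R=\{r\in\mathbb N:\ mL^2/\sqrt n\le r\le m/L^2\}.$$

When $m\le n^{1/2-\delta}$, this range begins at $1$ for large $N$. Define

$$\Sigma=\int_0^1F(1-F),\qquad\Theta=\int_0^1(F'')^2,\qquad r^*=\Big(\frac{24\Sigma m^4}{\Theta n}\Big)^{1/5},$$

$$V(r,g)=\frac2{3r}+\int_{\mathbb R}\Big\{\sum_{i\in\mathbb Z}K_r(t-i)K_g(i)-K_g(t)\Big\}^2dt.$$

**Lemma 2.1.** *Let $n^{1/4+\delta}\le m\le n^{2/3-\delta}$, let $F$ be nonlinear, and use (P). With high probability, uniformly over $r,g\in\mathcal R$ with $g\le\max(r,2r^*)$,*

$$\|\tilde F_r-F\|^2\sim\frac{2\Sigma}{3rn}+\frac{\Theta r^4}{144m^4},\qquad M(r,g)\sim\frac\Sigma nV(r,g)+\frac{\Theta r^4}{144m^4}.\tag{2.16}$$

*Proof.* Put $h=r/m$ and $h_1=\max(r,g)/m$. Both right sides are at least

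$$c\{(Nh)^{-1}+h^4\}\ge c\max\{N^{-4/5},hN^{-3/5}\}.$$

Since $n\ge N^{3/5+c}$, the coupling errors in (2.4) are negligible. Strips of width $5h_1$ at the ends contribute $O(h_1L^2/n+h_1^5)$. This is also negligible, because either $h_1=h\le L^{-2}$ or $h_1=O(N^{-1/5})$.

By (2.4), the inputs of each group differ from $F$ by a vanishing fraction of that group's spacing. Only an end dosage and its neighbor can then be pooled. Outside the strips, $A_r$ therefore acts as the linear map

$$y\mapsto\sum_iK_r(t-i)y_i,\qquad t=1+(m-1)x,$$

and likewise for $A_g$. For these linear maps, Taylor's formula shows that both $A_rp-F$ and $A_rA_gp-A_gp$ equal

$$h^2F''/12+o(h^2)+O(m^{-2}).$$

The variances $\tau_i^2$ change by a factor $1+o(1)$ over the support of each kernel. Hence the integrated variances are asymptotic to $2\Sigma/(3rn)$ and $\Sigma V(r,g)/n$. Finally, the two norms are $C/\sqrt N$-Lipschitz in $Z$, and $L/\sqrt N+m^{-2}=o(N^{-2/5})$. Concentration completes the proof. □

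**Theorem 2.2.** *Let $n^{1/4+\delta}\le m\le n^{1/2-\delta}$, let $F$ be nonlinear, and minimize over $\mathcal R$.*

*(a) Under (E) or (P), $\hat r(1)=2$ with high probability, and*

$$MISE(\tilde F_{\hat r(1)})\sim\frac\Sigma{3n}\sim\frac12MISE(\tilde F_1).$$

*(b) Let $I\subset(0,1)$ be a compact interval on which $F$ is not linear. Under either scheme with $g=1$, the minimizer of $E^*\int_{F(I)}(\tilde\zeta_r^*-\tilde\zeta_1)^2dp$ equals $2$ with high probability. Here $\tilde\zeta_r^*$ is computed from $p^*$. The selected estimate of $F^{-1}$ has MISE on $F(I)$ asymptotic to $(3n)^{-1}\int_IF(1-F)/f$.*

*(c) Under (E), every minimizer of $M(r,r)$ is of order $\sqrt m$ with high probability. The selected estimate has MISE of order $m^{-2}$, which is of larger order than that of $\tilde F_1$.*

*Proof.* (a) On (2.3) there is no pooling, so the two schemes coincide for $g=1$. Since $\int K_rK_1=1/r-1/(3r^2)$,

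$$V(r,1)=\frac23\Big(1-\frac1r+\frac1{r^2}\Big).$$

This equals $1/2$ at $r=2$, and is at least $14/27$ at every other integer. For bounded $r$, the bias term in (2.16) is $o(1/n)$. The assertions follow.

(b) Each group curve $G$, from the data or the bootstrap sample, satisfies on (2.3)

$$G-F=O(L/\sqrt n+h^2),\qquad G'-f=O(h+mL/\sqrt n)=O(L^{-2}).$$

Hence, uniformly for $x\in I$,

$$G^{-1}(F(x))-x=-\frac{G(x)-F(x)}{f(x)}+o(n^{-1/2}+h^2).$$

Average over the groups and substitute $p=F(x)$. Up to this remainder, the criterion becomes (1.2) with weight $1_I/f$. The proof of Lemma 2.1 applies with that weight inserted in $\Sigma$ and $\Theta$. The remainder is negligible because $V(r,1)\ge1/2$, and we conclude as in (a).

(c) Without pooling, $A_ry=\sum_iy_i\phi_i$ for fixed functions $\phi_i$. For $1<i<m$, $\phi_i$ is a hat function of height $1/r$ and width of order $h$, so $\|\phi_i\|^2\asymp h/r^2$. Each of $\phi_1,\phi_m$ is the average of $r$ half-hats of height $1$ and widths $j/(m-1)$, $1\le j\le r$. Its squared norm is of order $h$. Thus

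$$M(r,r)\asymp\frac1n\sum_i\|\phi_i\|^2\asymp\frac1n\Big(\frac1r+\frac rm\Big).$$

Every minimizer is of order $\sqrt m$, and (2.16) gives the MISE. □

Our last result shows that a logarithmic number of iterations, as in Theorem 2.1(c), suffices on $\mathcal R$. It also treats the analogue of Taylor's (1989) rule, which uses a different pilot for each candidate. Let $\kappa\approx2.318$ be the real root of

$$70\kappa^3-196\kappa^2+105\kappa-62=0.$$

By (2.16),

$$M_{\rm opt}:=\min_{r\in\mathcal R}MISE(\tilde F_r)\sim\frac{5\Sigma}{6nr^*}\asymp N^{-4/5}.$$

**Theorem 2.3.** *Let $n^{1/4+\delta}\le m\le n^{2/3-\delta}$, let $F$ be nonlinear, use (P), and minimize over $\mathcal R$.*

*(a) Let $r_0=\min\mathcal R$, $r_{k+1}=\hat r(r_k)$, and $k^*=\log(r^*/r_0)/\log\kappa$. Fix $0<\varepsilon<1$. If $k\le(1-\varepsilon)k^*$, then $MISE(\tilde F_{r_k})/M_{\rm opt}\to\infty$. If $k\ge(1+\varepsilon)k^*$, then $r_k/r^*\to(17/21)^{1/5}$ in probability, and*

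$$\frac{MISE(\tilde F_{r_k})}{M_{\rm opt}}\to\frac{101}{105}\Big(\frac{21}{17}\Big)^{1/5}<1.0035.$$

*(b) If $\bar r$ minimizes $M(r,r)$, then $\bar r/r^*\to(449/420)^{1/5}$ in probability, and*

$$\frac{MISE(\tilde F_{\bar r})}{M_{\rm opt}}\to\frac{2129}{2100}\Big(\frac{420}{449}\Big)^{1/5}<1.0004.$$

*Proof.* (a) The sum in the definition of $V$ differs from the convolution $K_r*K_g(t)$ by at most $C/(rg)$, and both vanish for $|t|>r+g$. Hence, as $g\to\infty$, uniformly in $r$,

$$V(r,g)\sim\frac2{3r}+\frac1gT(g/r),\qquad T(z):=\int(K_{1/z}*K_1-K_1)^2.\tag{2.17}$$

We first show that $T$ is strictly convex. The function $\omega(x)=(1-|x|)_+^3/6$ has second derivative $K_1$ minus a unit mass at $0$. With $\Omega=\omega*\omega$, it follows that

$$T(z)=z^{-3}\{6\Omega(0)-8\Omega(z)+2\Omega(2z)\},$$

$$5040\,\Omega(x)=(2-x)_+^7-4(1-x)_+^7-84(1-x)_+^5\qquad(x\ge0).$$

For $z\le1$, this gives

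$$T(z)=\frac23-\frac43z+\frac{14}{15}z^2-\frac13z^3+\frac{31}{210}z^4-\frac{(2z-1)_+^7+21(2z-1)_+^5}{630z^3}.$$

The quartic has second derivative at least $28/15-35/62>1.3$. For $k=5,7$ and $t=2-1/z$, the second derivative of $z^{-3}(2z-1)^k$ is

$$(2z-1)^{k-5}\,t^3\{12t^2-12kt+4k(k-1)\},$$

which increases on $[1/2,1]$. The subtracted fraction therefore has second derivative at most $768/630<1.3$, its value at $z=1$.

For $z\ge1$, writing $s=(2-z)_+$ and noting that $s\le1$ and $zs\le1$, we have

$$T(z)=\frac{30-s^7}{630z^3},\qquad630z^5T''(z)=360-12s^7-42zs^6-42z^2s^5>0.$$

Thus $T$ is strictly convex, and $\chi(\lambda):=1+\frac32T'(1/\lambda)$ is strictly decreasing. The formulas above give

$$\chi(0+)=1,\qquad\chi(1)=17/21,\qquad\chi(\kappa)=0.$$

Write $g=ur^*$ with $u\le2$, and $r=\lambda g$. By (2.16) and (2.17), for large $g$ the criterion is proportional, up to a factor uniformly close to $1$, to

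$$\Psi_u(\lambda)=\frac2{3\lambda}+T(1/\lambda)+\frac{u^5\lambda^4}6.$$

Since $\frac32\lambda^2\Psi_u'(\lambda)=u^5\lambda^5-\chi(\lambda)$, this function decreases to a unique minimizer $\lambda(u)$ and then increases. The minimizer is continuous and strictly decreasing in $u$, with $\lambda(0)=\kappa$ and $\lambda(u_\infty)=1$ at $u_\infty=(17/21)^{1/5}$. Consequently, for each $\eta>0$ there is $g_\eta$ such that, with high probability,

$$|\hat r(g)/g-\lambda(g/r^*)|\le\eta\quad\text{for all }g\in\mathcal R\text{ with }g_\eta\le g\le2r^*.\tag{2.18}$$

The iteration cannot stall below $g_\eta$. For fixed $g$, one has $V(r,g)\ge2/(3g)$ when $r\le g$, while

$$V(r,g)=\frac2{3g}-\frac{2+o(1)}{3r}\qquad(r\to\infty).$$

So $\hat r(g)$ exceeds $g$ and is bounded. If $r_0<g_\eta$, the iterates pass $g_\eta$ in a bounded number of rounds, at a bounded value.

By (2.18), each further round multiplies $r_k$ by a factor arbitrarily close to $\kappa$, until $r_k/r^*$ reaches a small fixed constant. This takes $(1+o(1))k^*$ rounds. In particular $r_k/r^*\to0$ if $k\le(1-\varepsilon)k^*$, and the first assertion follows from (2.16).

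The map $u\mapsto u\lambda(u)=\chi(\lambda(u))^{1/5}$ is continuous, increasing and less than $1$. It lies above the identity on $(0,u_\infty)$ and below it on $(u_\infty,2]$. Its iterates therefore converge to $u_\infty$ uniformly on compact subsets of $(0,2]$, and it maps each small closed interval centered at $u_\infty$ into that interval's interior. By (2.18), a bounded number of further rounds brings $r_k/r^*$ into any such interval, where it stays.

By (2.16), the ratio of the integrated squared error at $r\sim ur^*$ to $M_{\rm opt}$ tends to $(4+u^5)/(5u)$. All these statements hold with high probability, so they pass to expectations.

(b) Since $V(r,r)\asymp1/r$, (2.16) gives $\bar r\asymp r^*$. By (2.17) and $T(1)=29/630$, the criterion at $r=ur^*$ is asymptotically proportional to $449/(630u)+u^4/6$. This is minimized at $u^5=449/420$, and we conclude as in (a). □

**Remark 2.1.** The lower bound in Theorem 2.1 comes from the interior cells, so it is not caused by the behavior of isotonic estimates at the boundary. Nor does it conflict with good performance in assays with few dosages, where $r=2$ may well be near the best value. It shows that the selected value fails to grow when the best value does.

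**Remark 2.2.** We have treated the exact bootstrap expectation, without Monte Carlo error. For the effective dosage criterion, and for $M(r,r)$ under (E), our results require $m\le n^{1/2-\delta}$. Their behavior in denser designs is not settled here, nor is the case $m>n^{3/2}$.

## References

1. Ayer M, Brunk HD, Ewing GM, Reid WT, Silverman E. An empirical distribution function for sampling with incomplete information. Ann. Math. Statist. 1955;26:641–647.
2. Banerjee M, Durot C, Sen B. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Ann. Statist. 2019;47:720–757.
3. Bhattacharya R, Lin L. An adaptive nonparametric method in benchmark analysis for bioassay and environmental studies. Statist. Probab. Lett. 2010;80:1947–1953.
4. Bhattacharya R, Lin L. Nonparametric benchmark analysis in risk assessment: a comparative study by simulation and data analysis. Sankhyā B 2011;73:144–163.
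5. Bhattacharya R, Lin L. Recent progress in the nonparametric estimation of monotone curves, with applications to bioassay and environmental risk assessment. Comput. Statist. Data Anal. 2013;63:63–80.
6. Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press; 2013.
7. Dai R, Song H, Barber RF, Raskutti G. The bias of isotonic regression. Electron. J. Stat. 2020;14:801–834.
8. Faraway JJ, Jhun M. Bootstrap choice of bandwidth for density estimation. J. Amer. Statist. Assoc. 1990;85:1119–1122.
9. Gasser T, Kneip A, Köhler W. A flexible and fast method for automatic smoothing. J. Amer. Statist. Assoc. 1991;86:643–652.
10. Hall P. Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. J. Multivariate Anal. 1990;32:177–203.
11. Houdré C, Pérez-Abreu V. Covariance identities and inequalities for functionals on Wiener and Poisson spaces. Ann. Probab. 1995;23:400–419.
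12. Komlós J, Major P, Tusnády G. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete 1975;32:111–131.
13. Kosorok MR. Bootstrapping the Grenander estimator. IMS Collections 2008;1:282–292.
14. Mason DM, Zhou HH. Quantile coupling inequalities and their applications. Probab. Surv. 2012;9:439–479.
15. Meyer M, Woodroofe M. On the degrees of freedom in shape-restricted regression. Ann. Statist. 2000;28:1083–1104.
16. Sen B, Banerjee M, Woodroofe M. Inconsistency of bootstrap: the Grenander estimator. Ann. Statist. 2010;38:1953–1977.
17. Tang R, Banerjee M, Kosorok MR. Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. Ann. Statist. 2012;40:45–72.
18. Taylor CC. Bootstrap choice of the smoothing parameter in kernel density estimation. Biometrika 1989;76:705–712.
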